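\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{claim}{Claim}[theorem]
\newcommand{\FC}[1]{\mathbf{F}_{#1}}
\newcommand{\eom}{\mathord{\$}}
\newcommand{\dl}{\mathord{\circ}}
\newcommand{\pt}{\mathord{\bullet}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title[Trace Boundedness over a Fixed Alphabet]{Trace Boundedness of Lossy
Channel Systems over a Fixed Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chambart, Finkel, and Schmitz (\emph{Theor.\ Comput.\ Sci.}, 2016) decide trace
boundedness of functional lossy channel systems by exploring their completion,
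where $m$ messages give rise to about $2^m$ atoms. We prove that this exponential
is inherent in the problem. Take traces to be sequences of transitions. For each
fixed $m\geq2$, with the number of channels part of the input, trace boundedness
is complete for the fast-growing class $\FC{\omega^{2^m+m-2}}$, whereas
control-state reachability and termination are known to lie in $\FC{\omega^m}$.
With a single channel and $m\geq6$, it is hard for $\FC{\omega^{2^{m-5}-1}}$. The
same bounds hold for LTL model checking of the trace bounded systems in these
classes. We also show that no algorithm model checks LTL on all trace bounded
$\infty$-effective complete deterministic WSTS, which corrects a claim of the
same authors.
\end{abstract}
\keywords{Lossy channel system, bounded language, completion, acceleration,
fast-growing complexity}
\maketitle

\section{Introduction}

\subsubsection*{General Context}
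Lossy channel systems (LCS)~\cite{AJ96} are well-structured transition systems
(WSTS) that can be analyzed in two directions. The backward algorithm manipulates
words. Forward procedures accelerate loops, and therefore work in a
\emph{completion}~\cite{FG09,FG12}, where a channel holds a \emph{product} of
atoms $(a+\varepsilon)$ and $A^\ast$~\cite{ACBJ04}. These procedures need not
terminate. Chambart, Finkel, and Schmitz~\cite{CFS16} found a decidable condition
under which they do, namely \emph{trace boundedness}: the traces should all
belong to some language $w_1^\ast\cdots w_n^\ast$. For functional LCS, the
deterministic variant of the model, they show that deciding this condition is
$\FC{\omega^\omega}$-complete. Reachability and termination have the same
complexity~\cite{CS08,SS11}, so at this scale the completion appears to cost
nothing.

\subsubsection*{The Fixed Alphabet Case}
The parameter that governs these complexities is the number $m$ of messages. By
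the bounds of Schmitz and Schnoebelen~\cite{SS11}, control-state reachability and
termination are in $\FC{\omega^m}$, whatever the number of channels. Chambart and
Schnoebelen~\cite{CS08} and Karandikar and Schmitz~\cite{KS13} give lower bounds
at level $\omega^{m-2}$.

For trace boundedness, the known bounds are exponentially far apart. The upper
bound in~\cite[Section~5.3]{CFS16} treats each of the $2^m+m$ atoms as a letter,
and iterates the function $F_{\omega^{2^m+m-1}}$. The lower bound goes through
reachability, and thus cannot exceed $\FC{\omega^m}$. One could expect the upper
bound to be the loose one, since no run ever stores an atom $A^\ast$.

\subsubsection*{This Work}
We show that a system can compute with atoms as though they were messages. Every
atom except $\emptyset^\ast$ and the full star contributes one level, and trace
boundedness is complete for $\FC{\omega^{2^m+m-2}}$; see Table~\ref{tab:results}.
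Over two messages, for instance, it is $\FC{\omega^4}$-complete while termination
is in $\FC{\omega^2}$. To our knowledge, no lower bound above that of
reachability was known for this problem.

\begin{table}[t]
\caption{Functional LCS over $m$ messages.}\label{tab:results}
\centering\small
\begin{tabular}{lcc}
\toprule
& Many channels, $m\geq2$ & One channel, $m\geq6$\\
\midrule
Termination~\cite{SS11} & in $\FC{\omega^m}$ & in $\FC{\omega^m}$\\
Trace boundedness & $\FC{\omega^{2^m+m-2}}$-complete & $\FC{\omega^{2^{m-5}-1}}$-hard\\
LTL, if trace bounded & $\FC{\omega^{2^m+m-2}}$-complete & $\FC{\omega^{2^{m-5}-1}}$-hard\\
\bottomrule
\end{tabular}
\end{table}

The reductions in~\cite{CS08,KS13} weakly compute a fast growing function and
then its inverse. We cannot do so, as this would make reachability too hard.
Section~\ref{sec:recipe} shows that it is enough to build a system whose number
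of rounds is bounded, by a huge number, independently of how often its inner
loops are taken. Section~\ref{sec:lower} builds two such systems. Both represent
$A^\ast$ by a long word over $A$, and both must cope with runs that pass off a
short word as a long one. The first uses an auxiliary channel to make a single
such event fatal, and yields the exact exponent. The second needs only one
channel: it charges each new atom to the word that produces it, so that short
words gain nothing. A separate construction is needed here, because the usual
encoding of several channels into one turns simple loops into nested loops.
Section~\ref{sec:upper} obtains the matching upper bound by a small refinement of
the argument in~\cite{CFS16}.

For LTL, we cannot use the reduction to trace boundedness given
in~\cite[Section~6.2]{CFS16}. We show in Section~\ref{sec:live} that it is
incorrect, and that the general problem it addresses is undecidable. For LCS we
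recover decidability from Schnoebelen's work on flat machines~\cite{Sch21}.

Some of our ingredients are classical. The restarting simulation of
Section~\ref{sub:gen} comes from the undecidability proofs of Abdulla and
Jonsson~\cite{AJ96b} and Mayr~\cite{Mayr03}. The rewriting game of
Section~\ref{sub:game} is a variant of the encodings of Hardy computations as
words by Touzet~\cite{Tou02} and in~\cite{CS08,KS13}. Products are close to
transfinite words, whose order types are studied by Altman~\cite{Alt24} and by
Chopra and Pakhomov~\cite{CP26}. A large order type does not by itself give a
lower bound, however: one still needs a finite control that follows a long
descending sequence and cannot escape from it.

\section{Background}

\subsection{An Introductory Example}
Suppose that a system has written $ba^Nb$ on a channel, where $N$ is arbitrary. A
forward analysis records the product $(b+\varepsilon)a^\ast(b+\varepsilon)$. The
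system can consume this word with $?b\,(?a)^\ast\,?b$, but the same operations
also succeed on $bb$. Reaching the next control state thus says nothing about the
presence of $a^\ast$.

Now let each iteration of the reading loop earn one token, and let the system
then spend each token on either of two transitions. The trace set is unbounded
precisely when arbitrarily many iterations are possible. Trace boundedness
therefore detects the atom $a^\ast$. Our task is to chain very many such tests,
without letting the runs that fail one of them create unbounded behaviors of
their own.

\subsection{Definitions}

\subsubsection{Languages}
A language is \emph{bounded} if it is included in $w_1^\ast\cdots w_n^\ast$ for
some words $w_i$. Bounded languages are closed under subsets, prefixes, finite
unions, concatenation, and generalized sequential machine (GSM) mappings. If
$uv\neq vu$ and all the words of $\{u,v\}^\ast$ occur as factors in $L$, then $L$
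is unbounded~\cite{GS64}. \emph{Subwords} are scattered subwords.

\subsubsection{Channel Systems}
A \emph{functional LCS}~\cite{FG09} has finitely many control states, finitely
many channels, initially empty, and an alphabet $M$ of $m$ messages shared by all
the channels. A transition carries a no-op, a write $c!a$, or a read $c?a$. The
write appends $a$ to channel $c$. The read is enabled if $c$ contains an $a$, and
removes the shortest prefix of $c$ that ends with $a$. We extend this notation to
words, and omit $c$ when there is one channel.

A \emph{trace} is the sequence of transitions of a run from the initial
configuration. The finite and infinite traces are the same as under the usual
lossy semantics. The system is \emph{trace bounded} if its finite traces form a
bounded language. \emph{LTL model checking} asks whether all its infinite traces
satisfy a given formula, whose atomic propositions name transitions.

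A \emph{product} is a concatenation of \emph{atoms} $(a+\varepsilon)$ and
$A^\ast$, where $a\in M$ and $A\subseteq M$. A \emph{completed state} consists of
a control state and one product per channel, and denotes a set of configurations.
The \emph{cover}, i.e.\ the closure of the reachability set under subwords, is a
finite union of completed states.

We reserve the names $\tau$ and $\eom$ for two of the messages, and often rely on
the following observation.

\begin{lemma}\label{lem:marker}
Let a channel hold $z\eom$, with no $\eom$ in $z$. Consider a sequence of
operations on this channel that reads $z'\eom$, and writes no $\eom$ before its
last read. It can be executed if and only if $z'$ is a subword of $z$, and it
then leaves in the channel exactly the word it wrote.
\end{lemma}
\begin{proof}
The last read can only match the old $\eom$. This happens if and only if the
greedy matching of $z'$ stays inside $z$.
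\end{proof}

\subsubsection{Programs}
A \emph{program} is a finite graph with an initial node, whose edges carry
expressions $v_0u_1^\ast v_1\cdots u_r^\ast v_r$ over channel operations. It
stands for the LCS where each edge is replaced by a fresh path with one simple
cycle per $u_i$, no-ops keeping these cycles apart from each other and from the
endpoints. A \emph{route} is a path of the program from its initial node. A
finite route is \emph{feasible} if some run follows it and completes its last
edge, and an infinite route is feasible if all its finite prefixes are. By
K\H{o}nig's Lemma, a program with no infinite feasible route has finitely many
feasible routes. It is then trace bounded, since the traces inside one edge form
a bounded language.

\subsubsection{Fast Growing Complexity}
We follow Schmitz~\cite{Sch16}. For ordinals in Cantor normal form, let
\[
F_0(x)=x+1,\qquad F_{\alpha+1}(x)=F_\alpha^{x+1}(x),\qquad
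F_{\alpha+\omega^{j+1}}(x)=F_{\alpha+\omega^j\cdot(x+1)}(x).
\]
These functions are monotone. The class $\FC\alpha$ contains the problems
decidable in time $F_\alpha(f(n))$ for some $f$ in $\mathscr F_{<\alpha}$, the
union of the levels below $\alpha$ of the extended Grzegorczyk hierarchy.
Hardness refers to reductions in $\mathscr F_{<\alpha}$. The classes form a
strict hierarchy, and for $\alpha\geq\omega$ the class is unchanged if a
primitive-recursive function is applied to its time bound. Simulating a Turing
machine by a Minsky machine that loops upon rejection thus gives the following.

\begin{fact}\label{fact:minsky}
Let $k\geq1$. Given $n$ and a deterministic $2$-counter Minsky machine $\cM$
started on zero counters, it is $\FC{\omega^k}$-hard to decide whether $\cM$
halts, even under the promise that, if it does, the sum of its counters never
exceeds $F_{\omega^k}(n)$.
\end{fact}

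\subsection{Working Hypotheses}
Labeling each transition by itself makes our systems deterministic.
In~\cite{CFS16}, transitions are labeled by their operations. When the
transitions leaving each control state carry distinct operations, the two trace
sets are GSM images of each other, so one is bounded if and only if the other is.
This can be enforced by attaching to each control state a chain of dummy writes,
and letting its $i$th transition leave from the $i$th state of the chain. The
dummy writes need one more channel or one more message. Our bounds for trace
boundedness therefore hold for that labeling as well, with $m-1$ in place of $m$
in the case of a single channel.

\section{A Recipe for Lower Bounds}\label{sec:recipe}

Throughout the paper $m$ is fixed, and we put $p=2^m+m-2$. Here are our main
results.

\begin{theorem}\label{th:many}
Let $m\geq2$. For functional LCS with $m$ messages and arbitrarily many channels,
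\begin{enumerate}
\item trace boundedness is $\FC{\omega^p}$-complete;
\item LTL model checking of trace bounded systems is $\FC{\omega^p}$-complete;
\item for every $n$ there is a trace bounded system of size polynomial in $n$
such that every representation of its cover by finitely many completed states
uses a product with at least $F_{\omega^p}(n)$ atoms.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:one}
Let $m\geq6$. For functional LCS with $m$ messages and a single channel, the
three lower bounds of Theorem~\ref{th:many} hold with $2^{m-5}-1$ in place
of~$p$.
\end{theorem}

In particular, trace boundedness over $m$ messages has no primitive-recursive
reduction to control-state reachability or to termination over fewer than
$2^m+m-2$ messages.

\subsection{Generators}\label{sub:gen}
Both lower bounds are obtained from programs of the following kind.

\begin{definition}
A \emph{generator for $N$} is a program, with designated \emph{rest nodes} and a
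designated \emph{clock channel}, such that
\begin{enumerate}
\item[(G1)] it has no infinite feasible route;
\item[(G2)] at a rest node, the clock channel holds a word $\tau^xz\eom$ with
neither $\tau$ nor $\eom$ in $z$, and the \emph{clock value} $x$ is bounded by a
function of the route followed;
\item[(G3)] some run reaches a rest node with $x\geq N$.
\end{enumerate}
\end{definition}

We do not ask for any specific upper bound on the clock. This is what spares us
the inverse computation.

\begin{lemma}\label{lem:reduction}
Take a generator for $N$, and a Minsky machine $\cM$ that either does not halt,
or halts without the sum of its counters exceeding $N$. One can construct in
polynomial time two functional LCS $\cS$ and $\cS'$, over the same messages and
with two more channels (none if $m\geq4$), such that
\begin{enumerate}
\item $\cS'$ is trace bounded if and only if $\cM$ does not halt;
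\item $\cS$ is trace bounded, and can fire a designated transition infinitely
often if and only if $\cM$ halts;
\item every representation of the cover of $\cS$ uses a product with at least $N$
atoms.
\end{enumerate}
\end{lemma}
\begin{proof}
By (G1) and (G2), the clock values at rest nodes have a maximum $B\geq N$. The
system $\cS$ may leave any rest node for a simulation of $\cM$. The simulation
maintains a triple $(x,y_1,y_2)$, made of a reserve and the two counters. If
$m\geq4$ we store it as $\tau^xa^{y_1}b^{y_2}\eom$ on the clock channel, where
$a,b$ are two other messages. Otherwise we store $\tau^x\eom$, $\tau^{y_1}\eom$,
and $\tau^{y_2}\eom$ on three channels. The entry edge performs
$(?\tau\,!\tau)^\ast\,?\eom\,!\eom$ on the clock channel and writes $\eom$ on the
new channels, if any.

Each branch of an instruction of $\cM$ is one edge. It copies the three numbers
with one loop each, and writes the markers $\eom$ last. By
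Lemma~\ref{lem:marker}, a complete execution of the edge reads a triple
componentwise below the stored one, and replaces the latter by an update of the
triple read. The updates are as follows.
\begin{itemize}
\item An increment moves one unit from $x$ to $y_i$, and a decrement moves one
back.
\item The zero branch of a test on $y_i$ omits the loop for $y_i$, and thus reads
the value $0$.
\item From the halting label, a \emph{restart} edge writes $(x+y_1+y_2,0,0)$ and
returns to the initial label. Its last transition is the designated one.
\end{itemize}

Call an execution of an edge \emph{exact} if it reads the stored triple. Exact
executions preserve $x+y_1+y_2$ and the others decrease it, so a run has at most
$B$ inexact executions. There are finitely many pairs of a label and a triple of
sum at most $B$, and each allows at most one exact execution. The sequences of
exact executions are therefore prefixes of finitely many ultimately periodic
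words, and form a bounded language $X$. Let $Y$ be the bounded language of the
partial or complete executions of single edges. The traces of the simulation lie
in $(XY)^{B+1}$, hence $\cS$ is trace bounded.

If $\cM$ halts, the exact simulation from $(B,0,0)$ returns to its starting point
through a restart, and can be repeated forever. If $\cM$ does not halt, going
from the initial label with zero counters to the halting label requires an
inexact execution, so there are at most $B$ restarts. This proves~(2).

The system $\cS'$ is $\cS$ with two copies of the restart edge. If $\cM$ does not
halt, the traces of its simulation lie in $(XY)^{2B+1}$, with $Y$ now covering
both copies. If $\cM$ halts, some reachable configuration lies on two cycles with
distinct labels of the same length, and these labels do not commute. This
proves~(1).

Finally, at the initial label of $\cM$, the clock channel has finitely many
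possible contents, one of which has length at least $N$. A product that contains
this word and denotes a finite language has at least $N$ atoms.
\end{proof}

\subsection{Long Descents}\label{sub:game}
Our generators simulate a game on words over the \emph{symbols} $[0,k]$, where
$k\geq1$. A \emph{move} has one of the forms
\begin{align*}
u\,j\,v&\to u\,v,\tag{erase}\\
u\,0\,j\,v&\to u\,j\,y\,v\qquad\text{with $j\geq1$ and $y\in[0,j-1]^\ast$}.\tag{emit}
\end{align*}

Moves decrease words in the classical wreath product ordering~\cite{Sims94},
which we recall. Let $x\neq x'$ be words over $[0,h]$, and write
$x=x_0hx_1\cdots hx_r$ and $x'=x'_0hx'_1\cdots hx'_{r'}$ with \emph{blocks} over
$[0,h-1]$. Then $x\prec x'$ if $r<r'$, or if $r=r'$ and $x_i\prec x'_i$ for the
least $i$ with $x_i\neq x'_i$. This does not depend on the choice of $h$. An
induction on $h$ shows that $\prec$ is a well-order with least element
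$\varepsilon$, and that $x\prec x'$ implies $uxv\prec ux'v$. Moreover $y\prec j$
for all $y\in[0,j-1]^\ast$. We use these properties freely, along with the next
one.

\begin{lemma}\label{lem:emit}
Let $j\geq1$ and $y\in[0,j-1]^\ast$. If $jW\prec0V$, then $jyW\prec0V$.
Consequently, every move $x\to x'$ satisfies $x'\prec x$.
\end{lemma}
\begin{proof}
We use induction on the largest symbol $h\geq j$ of $jW$ and $0V$; it does not
occur in $y$. If $jW$ has fewer occurrences of $h$ than $0V$, so does $jyW$.
Otherwise the numbers are equal. The first block of $0V$ starts with $0$ and that
of $jW$ does not, so the first blocks decide the comparison. If $j=h$, the first
block of $jyW$ is empty and we are done. If $j<h$, we apply the induction
hypothesis to the first blocks. For the consequence, $j\prec0j$ yields
$jy\prec0j$.
\end{proof}

A \emph{play} is a sequence of moves $x_n\to x_{n+1}\to\cdots\to x_T$ that never
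erases $k$, and where the move from $x_t$ emits at most $t+2$ symbols. We call
$t$ the \emph{time} of $x_t$.

\begin{lemma}\label{lem:play}
For all $k\geq1$ and $n$, there is a play with $x_n=0k^{n+1}$ and
$T\geq F_{\omega^k}(n)$. It satisfies $|x_t|\leq(t+2)^2$ for all $t$.
\end{lemma}
\begin{proof}
For a nondecreasing word $v=j_1\cdots j_r$ over $[1,k]$, let
$\alpha(v)=\omega^{j_r-1}+\cdots+\omega^{j_1-1}$. We prove by induction on
$\alpha(v)$ that, for all $u$ and $t$, some play leads from $u0v$ at time $t$ to
$uv$ at time at least $F_{\alpha(v)}(t)$.
\begin{itemize}
\item If $v=\varepsilon$, erase the $0$.
\item If $v=1v'$, move to $u\,1\,0^{t+1}v'$, and apply the induction hypothesis
$t+1$ times, each time to the last remaining new $0$. We reach $uv$ at time at
least $F_{\alpha(v')}^{t+1}(t)=F_{\alpha(v)}(t)$.
\item If $v=jv'$ with $j\geq2$, move to $u\,j\,0\,(j-1)^{t+1}v'$. By induction,
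the new $0$ is gone at time at least
$F_{\alpha(v')+\omega^{j-2}\cdot(t+1)}(t)=F_{\alpha(v)}(t)$. Then erase the
$t+1$ new copies of $j-1$.
\end{itemize}
For $v=k^{n+1}$ and $t=n$, this time bound is $F_{\omega^k}(n)$. The length bound
holds because the move from $x_t$ increases the length by at most $t+1$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Many Channels}\label{sub:many}

\begin{proposition}\label{prop:many}
Let $m\geq2$. A generator for $F_{\omega^p}(n)$ with $m$ messages and $n+4$
channels can be constructed in time polynomial in $n$.
\end{proposition}

\subsubsection{Atoms as Messages}
Let $\Gamma=[0,p-1]$. The $m$ smallest symbols of $\Gamma$ stand for the
messages. The other $2^m-2$ stand for the sets $A$ with
$\emptyset\neq A\subsetneq M$, in an order that extends inclusion. For each such
set, fix a word $w_A$ that lists its elements and a \emph{guard}
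$g_A\in M\setminus A$.

We use $n+2$ \emph{data channels}, on which $\tau$ and $\eom$ play no special
role, and two channels that store a number $x$ as $\tau^x\eom$: the clock
$\kappa$ and the \emph{budget} $\beta$. An \emph{instruction} is an edge that
decrements both numbers, by $\kappa?\tau\;\beta?\tau$, and then \emph{puts} or
\emph{gets} a symbol on a data channel $d$. For a message, this is a plain write
or read. For a set $A$, it is
\begin{gather*}
d!g_A\;(d!w_A)^\ast\;d!g_A,\tag{put}\\
d?g_A\;(\beta?\tau\;\beta!\tau\;d?w_A)^\ast\;\beta?\eom\;\beta!\eom\;d?g_A.\tag{get}
\end{gather*}
By Lemma~\ref{lem:marker}, the budget after the latter equals its number of
iterations, and the budget never increases. Thus a get with few iterations leaves
room for few further instructions.

\subsubsection{The Generator}
We cannot spare a symbol for an end marker on the data channels, and use an empty
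block instead. Write $\#$ for the top symbol $p-1$. The \emph{code} of a word
$x=x_0\#x_1\cdots\#x_r$ of $\Gamma^\ast$, with no $\#$ in the $x_i$, is
\[
\code x=0x_0\#\;0x_1\#\cdots0x_r\#\;\#.
\]
The first edge of the generator sets the budget to an arbitrary value and the
clock to a fixed value. Instructions then put $\code0$ on the first data channel
and $\code\varepsilon$ on the others. The fixed value is chosen so that the clock
is then $12(n+3)^2$. The program is now at its rest node, where it repeats
\emph{rounds} of the following form.
\begin{enumerate}
\item Triple the clock, by
$(\kappa?\tau\;\kappa!\tau^3)^\ast\;\kappa?\eom\;\kappa!\eom$.
\item Choose a data channel $i$ and perform a \emph{pass} on it: get the symbols
of $\code x$ and put those of $\code{x'}$, for some move $x\to x'$ over $\Gamma$.
\item Perform any sequence of instructions on the data channels of index greater
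than $i$.
\end{enumerate}
The word emitted in step~(2) is arbitrary, so a pass is a run of a finite
transducer, whose edges are instructions.

\begin{proof}[Proof of Proposition~\ref{prop:many}]
During round $r$ the clock is at most $3^r\cdot12(n+3)^2$, which gives (G2).

For (G3), take the play of Lemma~\ref{lem:play} with $k=p$. Each $x_t$ has $n+1$
occurrences of $p$, which delimit $n+2$ words over $\Gamma$. We store their codes
on the data channels. A move inside the $i$th word is a pass on channel $i$. A
move $0p\to py$ is a pass that erases the last symbol of some $i$th word,
followed in step~(3) by a rewriting of channel $i+1$. As $|\code x|\leq2|x|+3$,
the move from $x_t$ takes at most $12(t+3)^2$ instructions. Since
$2(t+3)^2\geq(t+4)^2$, the clock can be kept at least $12(t+3)^2$ at time $t$. If
the whole simulation has $L$ instructions, we start with budget $L$, iterate each
put loop $L$ times, and iterate each get loop as often as the budget allows. Each
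get then consumes exactly what the corresponding put wrote, because reading the
closing guard discards the unread copies of $w_A$. The final clock value exceeds
$T\geq F_{\omega^p}(n)$.

For (G1), suppose that there is an infinite feasible route. It has infinitely
many rounds, since the clock bounds the number of instructions in each. An
\emph{anchoring} of a sequence of instructions maps each get to an earlier put on
the same channel, its \emph{anchor}, in such a way that
\begin{enumerate}
\item[(A1)] the map is nondecreasing on each channel;
\item[(A2)] the symbol of a get is at most that of its anchor;
\item[(A3)] if these symbols are equal, no other get has this anchor.
\end{enumerate}

\begin{claim}\label{cl:anchor}
The sequence of instructions of the route has an anchoring.
\end{claim}
\begin{proof}
Each get has finitely many possible anchors, and anchorings restrict to prefixes.
By K\H{o}nig's Lemma, it suffices to anchor the first $\ell$ instructions, for
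each $\ell$. Take a run that completes $7\ell$ instructions. Because of the
budget, each get loop among the first $\ell$ instructions is iterated at least
$6\ell$ times.

On each data channel, the run matches the messages read with messages written
earlier, in a strictly increasing way. Divide what the first $\ell$ instructions
write into at most $3\ell$ \emph{zones}: plain messages, guards, and
\emph{bodies} $w_C^N$. We anchor the get of a message at the put that wrote the
matched occurrence. Consider now the get of a set $A$. Fewer than $3\ell$ of its
iterations straddle two zones, and at most $3\ell$ are matched in a zone that is
a plain message or a guard. Some iteration is thus matched inside a body $w_C^N$,
whence $A\subseteq C$. We anchor the get at the put of this body.

Condition (A1) is clear, and so is (A2), as messages are smaller than sets.
Condition (A3) holds for a message, since its put writes a single occurrence. If
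$A=C$, then the guard $g_A$ does not occur in the body. The opening guard of the
get is therefore matched at or before that of the put, and its closing guard at
or after that of the put. No other get reads anything written by this put.
\end{proof}

Let $i$ be the least channel with infinitely many passes. From some point on, all
the instructions on $i$ belong to passes. Write the sequences of symbols got from
and put on this channel as
\[
R_1\#R_2\#\cdots\qquad\text{and}\qquad W_1\#W_2\#\cdots,
\]
with no $\#$ in the $R_j$ and $W_j$. By (A1)--(A3), the $j$th get of $\#$ is
anchored at the $f(j)$th put of $\#$, for a strictly increasing $f$. So $f(j)-j$
is nonnegative and nondecreasing. At the end of a pass, with $j$ gets of $\#$ so
far, the number of puts of $\#$ minus $j$ is at least $f(j)-j$. This difference
eventually stops increasing, as no move over $\Gamma$ creates a $\#$. It is
therefore eventually equal to a constant $D$, and $f(j)-j$ to a constant
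$e\leq D$. Let $\delta=D-e$.

A late pass gets the words $R_j\#$ for $j$ in an interval $I$, and puts the words
$W_{j+D}\#$ for $j\in I$. It erases no $\#$, so Lemma~\ref{lem:emit} gives
\begin{equation}\label{eq:pass}
(W_{j+D})_{j\in I}\prec_{\mathrm{lex}}(R_j)_{j\in I}.
\end{equation}
For large $j$, by (A1) and (A3), the gets of $R_{j+\delta}$ are anchored at the
puts of $W_{j+D}$. A symbol of $W_{j+D}$ is the anchor either of one copy of
itself or of a word of smaller symbols. Hence
\begin{equation}\label{eq:loss}
R_{j+\delta}\preceq W_{j+D}.
\end{equation}

Let $Z=\{j\mid R_j=\varepsilon\}$. By the definition of codes, a large $j$ is in
$Z$ if and only if it is the last index of a pass, and then
$W_{j+D}=\varepsilon$. By \eqref{eq:loss}, $j\in Z$ thus implies $j+\delta\in Z$
for large $j$. It follows that $j\in Z$ and $j+\delta\in Z$ are eventually
equivalent. Consequently, if $I$ is the interval of a late enough pass, then so
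are $I+\delta$, $I+2\delta$, and so on. By \eqref{eq:pass} and \eqref{eq:loss},
the tuples $(R_{j+q\delta})_{j\in I}$ for $q=0,1,\dots$ are strictly decreasing.
They all have the same length and $\prec$ is a well-order, a contradiction.
\end{proof}

\subsection{One Channel}\label{sub:one}

\begin{proposition}\label{prop:one}
Let $m\geq6$ and $k=2^{m-5}-1$. A generator for $F_{\omega^k}(n)$ with $m$
messages and one channel can be constructed in time polynomial in $n$.
\end{proposition}

The get loop above reads the budget and the data together, which a single channel
does not permit. We now let runs use short words in place of long ones, and make
sure that they do not profit from it.

\subsubsection{Cells}
We set five messages aside: $\tau$, $\eom$, a \emph{pointer} $\pt$, and two
\emph{delimiters}. Let $A_1,\dots,A_k$ be the nonempty sets of remaining
messages, in an order that extends inclusion. Let $w_j$ list the elements of
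$A_j$, and let $w_0=\varepsilon$. A \emph{cell} of \emph{type} $j$ and
\emph{size} $N$ is a word $w_j^N\dl$, where $\dl$ is a delimiter.

The generator works in \emph{passes}. Each pass reads one of the two delimiters
and writes the other one, and their roles are exchanged from one pass to the
next. With this understood, we write $\dl$ for both. Between two passes the
channel holds $\tau^x\,C\,\pt\,C'\,\eom$, where $C$ and $C'$ are sequences of
cells.

\subsubsection{The Generator}
The first edge writes any word of $\tau^{n+3}\,\pt\,\dl\,(w_k^\ast\dl)^{n+1}\,\eom$.
There are two kinds of passes, which read the word on the left and write the one
on the right, with $0\leq i<j\leq k$:
\begin{align*}
\tau^x\,C\,\dl\,C'\,\eom&\;\mapsto\;\tau^{2x}\,C\,\pt\,C'\,\eom,\tag{open}\\
\tau^{x+1}\,C\,\pt\,w_j^{N+m(N'+1)}\dl\,C'\,\eom&\;\mapsto\;
\tau^x\,C\,\pt\,w_j^N\dl\,w_i^{N'}\dl\,C'\,\eom.\tag{fill}
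\end{align*}
The first edge of a pass treats the clock with one loop, and its last edge is
$?\eom\,!\eom$. Each cell of $C$ and $C'$ is copied by an edge
$(?w_h\,!w_h)^\ast\,?\dl\,!\dl$, without the loop if its type $h$ is $0$. The
middle edge is $?\dl\,!\pt$ in an opening pass, which loses the old pointer. In a
filling pass it is
\[
?\pt\;!\pt\;(?w_j\,!w_j)^\ast\;!\dl\;(?w_j^m\,!w_i)^\ast\;?w_j^m\;?\dl\;!\dl.
\]
We call the cell read by this edge the \emph{parent}. As $|w_i|\leq m$, the two
cells written in its place are together no longer than the parent. Note that
Lemma~\ref{lem:marker} applies to every pass.

A \emph{round} is an opening pass followed by any number of filling passes. The
generator repeats rounds, and its rest nodes are those between rounds.

\begin{proof}[Proof of Proposition~\ref{prop:one}]
After $r$ rounds the clock is at most $2^r(n+3)$, which gives (G2).

For (G3), we follow the play of Lemma~\ref{lem:play}, and represent each symbol
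$j$ by a cell of type $j$. An erasure is an opening pass whose middle edge reads
the delimiter of the cell concerned. An emission $0j\to jy$ is an opening pass
that deletes the $0$, followed by $|y|$ filling passes that produce $y$ from
right to left. When $s$ filling passes remain to be done in the whole play, we
keep all the cells of positive type at size at least $(2m+1)^s$. This holds
initially for a suitable first edge, and is preserved by choosing
$N=N'=(2m+1)^{s-1}$. The clock is at least $t+3$ at time $t$, since
$2(t+3)-(t+2)=t+4$.

For (G1), suppose that there is an infinite feasible route. Every edge of a pass
except the first and the last reads a delimiter of a kind that the pass does not
write. The number of such delimiters is bounded in terms of the preceding route,
so each pass has finitely many edges. The clock bounds the number of passes in
each round. The route has therefore infinitely many rounds.

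For each $h$, pick a run $\rho_h$ that completes the first $h$ passes. By a
diagonal extraction we may assume that, for each occurrence of a loop along the
route, its number of iterations in $\rho_h$ is eventually constant or tends to
infinity with $h$. Each cell read or written along the route is then either
\emph{short}, with an eventually constant length $\ell$, or \emph{long}, with a
length tending to infinity. Its \emph{value} is the word $0^\ell$ in the first
case, and its type $j\geq1$ in the second. The value $[C]$ of a sequence of cells
is the concatenation of their values.

\begin{claim}\label{cl:loss}
Let $C_1$ be a sequence of cells read by a pass, and $C_2$ one written by the
previous pass or by the first edge. If $C_1$ is a subword of $C_2$ in $\rho_h$
for all large $h$, then $[C_1]\preceq[C_2]$.
\end{claim}
\begin{proof}
Some way of matching the delimiters of $C_1$ with those of $C_2$ is used for
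infinitely many $h$. It cuts a prefix of $C_2$ into groups of consecutive cells,
such that each cell of $C_1$ embeds in its own group. It suffices to compare a
cell with its group. If the cell is long of type $j$, some cell of the group
receives unboundedly many copies of $w_j$. That cell is long, and its type $j'$
satisfies $A_j\subseteq A_{j'}$, hence $j\leq j'$. If the cell has value
$0^\ell$, then either the group contains a long cell, or it has value $0^{\ell'}$
with $\ell'\geq\ell$.
\end{proof}

Consider a round, and let $X$ be the value of the cells in the channel when it
starts. By Claim~\ref{cl:loss}, the opening pass reads cells of value
$U0V\preceq X$, and it leaves values $U$ and $V$ on the left and on the right of
the pointer. We show that the values $U'$ and $V'$ on the two sides of the
pointer satisfy
\begin{equation}\label{eq:inv}
U'\preceq U\qquad\text{and}\qquad V'\prec0V
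\end{equation}
after each pass of the round. This holds after the opening pass.

A filling pass reads the unique pointer, so Claim~\ref{cl:loss} applies to each
side, and the values it reads satisfy \eqref{eq:inv}. The left side is copied. If
the parent is short, so are the two cells that replace it, and their total length
is no greater. The value on the right then does not increase. If the parent is
long, the value read on the right is some $jW\prec0V$. The cell $w_j^N\dl$ has
value at most $j$, and $w_i^{N'}\dl$ has some value $y\in[0,j-1]^\ast$. The value
written is thus at most $jyW$, and $jyW\prec0V$ by Lemma~\ref{lem:emit}.

The round therefore ends with value $U'V'\prec U0V\preceq X$. This cannot happen
infinitely often.
\end{proof}

Together with Fact~\ref{fact:minsky} and Lemma~\ref{lem:reduction},
Propositions~\ref{prop:many} and~\ref{prop:one} prove Theorem~\ref{th:one} and
all the lower bounds of Theorem~\ref{th:many}. The LTL formula is
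$\mathsf{FG}\neg a$, where $a$ is the designated transition.

\section{Upper Bounds}\label{sec:upper}

The algorithm below is the search for an increasing fork
of~\cite[Section~5.3]{CFS16}. We spell it out because we need it for any number
of channels, with a sharper count of atoms, and with a bounded expression as
output. It rests on two known facts.

\begin{fact}[{\cite{ACBJ04,FG09}, \cite[Section~5.3]{CFS16}}]\label{fact:compl}
Order completed states by inclusion. For a completed state $s$ and a transition
$a$, the closure $a(s)$ under subwords of the set of $a$-successors of $s$ is
empty or a completed state. If $s\leq u(s)$ for a nonempty sequence $u$, then
$u^\omega(s)=\bigcup_iu^i(s)$ is a completed state. Inclusion and both operations
are computable in elementary time. If $\|s\|$ is the largest number of atoms in a
product of $s$ and $g(x)=2^{x+2}+x$, then $\|a(s)\|\leq g(\|s\|)$ and
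$\|u^\omega(s)\|\leq g^{|u|}(\|s\|)$.
\end{fact}

The norm bounds are stated in~\cite{CFS16} for one channel, which suffices as the
operations act on each channel separately. Recall that a sequence is \emph{bad}
if no element is less than or equal to a later one.

\begin{fact}[{\cite{SS11}, see also~\cite[Section~5.3]{CFS16}}]\label{fact:length}
Fix $k\geq1$ and a strictly increasing primitive-recursive function $G$. There is
an $f$ in $\mathscr F_{<\omega^k}$ such that every sequence $z_0,z_1,\dots$ of
words over $k+1$ letters that is bad for the subword ordering and satisfies
$|z_\ell|\leq G^\ell(n)$ has length at most $F_{\omega^k}(f(n))$.
\end{fact}

\begin{proposition}\label{prop:upper}
Let $m\geq2$. Within an $\FC{\omega^p}$ time bound, one can decide whether a
functional LCS with $m$ messages is trace bounded, and if so compute a bounded
expression containing its traces.
\end{proposition}
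\begin{proof}
We build a tree whose nodes are accelerated traces
$v_1u_1^\omega\cdots v_ru_r^\omega z$, with root $\varepsilon$. Let $s_0$ be the
initial state, $u_0=\varepsilon$, and $s_h=u_h^\omega(v_h(s_{h-1}))$. The state
of the node is $z(s_r)$. The node belongs to \emph{segment} $r+1$ of its branch,
and is \emph{eligible} if $|z|\geq|u_r|$. It is treated by the first applicable
rule.
\begin{enumerate}
\item If it is eligible and its state is above that of a recorded ancestor
$v_1u_1^\omega\cdots v_ru_r^\omega v$ in the same segment, write $z=vu$. Its only
child is $v_1u_1^\omega\cdots v_ru_r^\omega vu^\omega$.
\item If it is eligible and its state is above that of a recorded ancestor in an
earlier segment, stop and answer ``unbounded''.
\item \emph{Record} the node if it is eligible. Its children extend $z$ by each
enabled transition $a$ such that $za\neq u_r$.
\end{enumerate}

\begin{claim}
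The construction stops within an $\FC{\omega^p}$ time bound.
\end{claim}
\begin{proof}
A finished segment $h$ has $|v_hu_h|-|u_{h-1}|\geq|u_h|$ recorded nodes. So a
node with $\ell$ recorded strict ancestors has at most
$\ell+\sum_{h\leq r}|u_h|\leq2\ell$ letters. By Fact~\ref{fact:compl}, its state
has norm at most $g^{2\ell}(0)$. The recorded states on a branch form a bad
sequence, which we encode as words.

Delete all the atoms $\emptyset^\ast$. A product that contains the atom $M^\ast$
denotes $M^\ast$; replace it by the empty product. Let a tag $i\in[0,J]$ identify
the control state and the set of channels so treated, where $J=|Q|2^c$ for $|Q|$
control states and $c$ channels. The remaining products $\pi_1,\dots,\pi_c$ are
words over $p$ atoms. With a fixed atom $\gamma$ and a new letter $\sharp$,
encode the state by
$\pi_1\sharp\cdots\sharp\pi_c\sharp\gamma^i\sharp\gamma^{J-i}$. All the
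encodings have the same number of $\sharp$'s. If one is a subword of another,
then the tags are equal and the products embed componentwise, so the states are
included in each other.

We thus obtain a bad sequence over $p+1$ letters. Its $\ell$th word has length at
most $n_0(g^{2\ell}(0)+1)\leq G^\ell(n_0)$, where $n_0=c+1+J$ and
$G(x)=x(g^2(x)+1)$. By Fact~\ref{fact:length}, it has at most
$L=F_{\omega^p}(f(n_0))$ elements. The tree has depth $O(L)$, and is built in
time primitive-recursive in $L$ and in the size of the system.
\end{proof}

Suppose that rule~(2) never applies. Any trace can be followed down the tree.
Indeed, when rule~(1) closes segment $h$, remove as many further copies of $u_h$
as possible from the front of the remaining trace. What is left is enabled in
$s_h$ and does not start with $u_h$. Every trace thus belongs to
$v_1u_1^\ast\cdots v_ru_r^\ast z$ for some node. We output the concatenation,
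over all the nodes, of the expressions
$v_1^\ast u_1^\ast\cdots v_r^\ast u_r^\ast z^\ast$.

Suppose now that rule~(2) applies to a state $t'$, above the state $t$ of a node
in segment $h$. For a language $E$, write $s\vdash_Es'$ if every configuration of
$s'$ can be covered from some configuration of $s$ by a sequence in $E$. These
relations compose by monotonicity, and they hold along the tree when each
$u^\omega$ is read as $u^\ast$. Put $u=u_h$; then $s_h\vdash_{\{u\}}s_h$.
Following the branch from $s_h$ to $t'\geq t$, and then from $t$ to $s_h$, also
gives $s_h\vdash_Es_h$ for some $E$. By eligibility and rule~(3), all the words
of $E$ start with the same word $u'\neq u$ of length $|u|$.

For each $K$, some trace therefore has a factor $u^Ke_1u^K\cdots e_Ku^K$ with all
$e_i\in E$. Assume that a deterministic automaton with $K$ states accepts a
bounded language containing the traces. In each of the $K+1$ factors $u^K$, after
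some number of copies of $u$, it visits a state lying on a cycle labeled in
$u^+$. Two of these states coincide, which gives a second cycle on that state,
whose label starts with a word of $u^\ast u'$. The two labels do not commute, a
contradiction.
\end{proof}

This completes the proof of Theorem~\ref{th:many}(1).

\section{Verifying Trace Bounded Systems}\label{sec:live}

\subsection{An Undecidable Case}
A \emph{complete deterministic} WSTS (cd-WSTS) has a continuous directed complete
well partial order of states, and one continuous partial function with open
domain per label. It is \emph{$\infty$-effective} if $\sup_iu^i(s)$ can be
computed whenever $s\leq u(s)$. As in~\cite{CFS16}, we also require algorithms
for the ordering, the transitions, and finite bases of the predecessors of upward
closed sets.

Sections~6.2 and~6.3 of~\cite{CFS16} give a generic algorithm for the
$\omega$-regular properties, and in particular the LTL properties, of such
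systems when they are trace bounded. No such algorithm exists.

\begin{proposition}\label{prop:undec}
Given the algorithms presenting an $\infty$-effective cd-WSTS whose traces lie in
$a^\ast b^\ast$, it is undecidable whether it has an infinite trace in
$a^\ast b^\omega$.
\end{proposition}
\begin{proof}
Given a Minsky machine $\cM$, let $f(x)=x$ if $x=\omega$ or if $\cM$ halts within
$x$ steps, and $f(x)=x-1$ otherwise. The states are the pairs $(q,x)$ in
$\{1,2\}\times(\mathbb N\cup\{\omega\})$, compared by $x$ when they agree on $q$.
The initial state is $(1,0)$, and
\[
(1,x)\xrightarrow{a}(1,x+1),\qquad
(q,x)\xrightarrow{b}(2,f(x))\quad\text{if $x\geq1$}.
\]
Since $f$ is computable and $f(x)\in\{x-1,x\}$, these functions are monotone and
continuous, with open domains and computable predecessor bases. If $s\leq u(s)$
for a nonempty $u$, then either $u\in a^+$ and the limit is $(1,\omega)$, or
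$u\in b^+$ and $u(s)=s$. The system is thus $\infty$-effective, uniformly in
$\cM$. If $\cM$ halts within $x\geq1$ steps, then $a^xb^\omega$ is a trace.
Otherwise each $b$ decrements a finite counter.
\end{proof}

The proof in~\cite{CFS16} fails in its second claim, which derives an infinite
run from a loop on a state reached by acceleration. When $\cM$ does not halt, our
system has a $b$-loop on the accelerated state $(2,\omega)$, yet its only
infinite trace is $a^\omega$. The decidability of trace boundedness, which
concerns finite traces, is not affected.

\subsection{Lossy Channel Systems}
For channel systems, decidability survives. An LCS is \emph{flat} if no control
state lies on two elementary cycles. Schnoebelen shows that one can decide in
\textsc{NP} whether a flat LCS can visit a given control state infinitely
often~\cite[Section~5 and, for several channels, Appendix~D]{Sch21}.

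\begin{proof}[Proof of the upper bound in Theorem~\ref{th:many}(2)]
Compute a bounded expression by Proposition~\ref{prop:upper}. Take the product of
the system with a trimmed deterministic automaton for this expression, and with a
deterministic Rabin automaton for the negated formula. The accessible part of the
resulting control graph is deterministic, and its initial paths form a bounded
language. It is therefore flat. An infinite run eventually stays on one
elementary cycle, and this cycle determines whether the Rabin condition holds. It
remains to test, for each accepting cycle, whether one of its states can be
visited infinitely often. All this is elementary in the sizes of the input and of
the bounded expression.
\end{proof}

\section{Completion is not Free}

Over a fixed alphabet, trace boundedness is strictly harder than reachability and
termination, and its level is given by the number of atoms of the completion. As
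the lower bound holds for the decision problem, no other symbolic representation
can avoid this cost.

We leave two questions open. For a single channel, we have located the exponent
only between $2^{m-5}-1$ and $2^m+m-2$. And after Proposition~\ref{prop:undec},
the decidability of liveness for trace bounded affine counter systems, which was
derived in~\cite{CFS16} from the generic algorithm, needs an argument of its own.

\begin{thebibliography}{99}
\bibitem{ACBJ04} P.~A. Abdulla, A.~Collomb-Annichini, A.~Bouajjani, and
B.~Jonsson. Using forward reachability analysis for verification of lossy channel
systems. \emph{Form. Methods Syst. Des.}, 25(1):39--65, 2004.
\bibitem{AJ96} P.~A. Abdulla and B.~Jonsson. Verifying programs with unreliable
channels. \emph{Inform. and Comput.}, 127(2):91--101, 1996.
\bibitem{AJ96b} P.~A. Abdulla and B.~Jonsson. Undecidable verification problems
for programs with unreliable channels. \emph{Inform. and Comput.},
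130(1):71--90, 1996.
\bibitem{Alt24} H.~Altman. Bounding finite-image sequences of length $\omega^k$.
arXiv:2409.03199, 2024.
\bibitem{CFS16} P.~Chambart, A.~Finkel, and S.~Schmitz. Forward analysis and
model checking for trace bounded WSTS. \emph{Theor. Comput. Sci.}, 637:1--29,
2016. Section numbers refer to arXiv:1004.2802.
\bibitem{CS08} P.~Chambart and Ph.~Schnoebelen. The ordinal recursive complexity
of lossy channel systems. In \emph{LICS 2008}, pages 205--216.
\bibitem{CP26} A.~D. Chopra and F.~Pakhomov. Well-quasi-orders on finite trees
and transfinite sequences. arXiv:2602.09830, 2026.
\bibitem{FG09} A.~Finkel and J.~Goubault-Larrecq. Forward analysis for WSTS,
part~I: Completions. In \emph{STACS 2009}, pages 433--444.
\bibitem{FG12} A.~Finkel and J.~Goubault-Larrecq. Forward analysis for WSTS,
part~II: Complete WSTS. \emph{Logic. Meth. Comput. Sci.}, 8(3:28), 2012.
\bibitem{GS64} S.~Ginsburg and E.~H. Spanier. Bounded ALGOL-like languages.
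\emph{Trans. Amer. Math. Soc.}, 113(2):333--368, 1964.
\bibitem{KS13} P.~Karandikar and S.~Schmitz. The parametric ordinal-recursive
complexity of Post embedding problems. In \emph{FoSSaCS 2013}. arXiv:1211.5259.
\bibitem{Mayr03} R.~Mayr. Undecidable problems in unreliable computations.
\emph{Theor. Comput. Sci.}, 297:337--354, 2003.
\bibitem{Sch16} S.~Schmitz. Complexity hierarchies beyond Elementary.
\emph{ACM Trans. Comput. Theory}, 8(1), 2016. arXiv:1312.5686.
\bibitem{SS11} S.~Schmitz and Ph.~Schnoebelen. Multiply-recursive upper bounds
with Higman's Lemma. In \emph{ICALP 2011}, pages 441--452. arXiv:1103.4399.
\bibitem{Sch21} Ph.~Schnoebelen. On flat lossy channel machines. In
\emph{CSL 2021}. Section numbers refer to arXiv:2007.05269.
\bibitem{Sims94} C.~C. Sims. \emph{Computation with Finitely Presented Groups}.
Cambridge University Press, 1994.
\bibitem{Tou02} H.~Touzet. A characterisation of multiply recursive functions
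with Higman's Lemma. \emph{Inform. and Comput.}, 178(2):534--544, 2002.
\end{thebibliography}
\end{document}
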